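# Capacity of Digital and Over-the-Air Aggregation for Decentralized Federated Learning on Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized federated learning (DFL) replaces the central server by wireless exchanges between neighboring devices. Existing analyses bound the error of particular transmission schemes. This paper asks what the best possible scheme achieves. For strongly convex losses with Lipschitz Hessians, the optimal convergence exponent is determined by the aggregation capacity, the largest rate at which every device can learn the sum of all local inputs. For digital transmission, where each device broadcasts reliably on its own sub-band, we find this capacity exactly on every graph. We also solve the chain with independent packet losses. For analog transmission, where full-duplex devices with $M$ antennas share one band, we prove that the capacity at power $P$ is $\frac{M\nu}{2\nu-1}\log P+O(1)$, with $\nu$ the matching number of the graph. This holds for almost all channel gains on every bipartite graph and every graph with a perfect matching. On all other graphs, the coefficient of $\log P$ is determined within a factor $1+1/(6\nu-3)$. Consequently, an even number of devices aggregates equally fast at high power on a chain, a ring or a complete graph. All converses allow arbitrary interaction and nonlinear coding.

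## I. Introduction

Mobile and sensing devices hold data that are costly or undesirable to upload. Federated learning trains a model on such data by exchanging parameters [1]. In decentralized federated learning (DFL), the exchange takes place between neighbors, usually by gossip [2], so that no server is needed. On a wireless network, each transmission reaches several neighbors, simultaneous transmissions add up, and receptions are noisy. The basic design question is how fast a model can be learned with a given amount of these resources.

Earlier work approaches this question from three directions. The first analyzes specific DFL algorithms under packet errors [3], [4] or over digital and analog links [5]. In particular, Yan and Li [6] bound the optimality gap of a scheme that alternates local updates with gossip, and use the bound to study resource allocation, packet loss, noise and topology. Such bounds do not show whether another scheme could do better. The second direction studies computation at all nodes over point-to-point links. Su and El Gamal [7], Kowshik and Kumar [8], and Zhou and Sun [9] come within a factor of two of the cut-set bound on standard topologies. Ballan and Cohen [10] show that tree packing is optimal among schedules that route and reduce pieces of the data. These models have neither broadcast nor superposition. The third direction studies wireless computation, mainly at a single receiver [11]–[13]. The closest result is due to Suh, Goela and Gastpar [14], who improve on the cut-set bound for single-hop linear deterministic networks in which several receivers want the sum. Their transmitters and receivers are different nodes, whereas every DFL device is a source, a relay and a destination. To our knowledge, the capacity of this wireless problem on general graphs has remained open.

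The contributions of this paper are as follows.

- For analog transmission on a shared band, we determine the capacity within an additive constant independent of the power, for almost all gains on all bipartite graphs and all graphs with a perfect matching (Theorem 4 and Corollary 2). The answer is governed by the matching number. A matching gives the converse, and a fractional vertex cover gives a scheme that collects new sums while distributing old ones. Linear programming duality makes the two bounds meet.
- For reliable digital broadcast on separate sub-bands, we give the exact capacity of every graph with arbitrary device rates (Theorem 2). The optimal bandwidth allocation is then a linear program. For the noisy models of [6], we obtain the exact capacity of the chain under packet loss (Theorem 3) and the capacity of every graph under Rayleigh fading within an additive gap (Corollary 3).
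- We show that these capacities determine the optimal convergence exponent of DFL (Theorem 1), and we compare the two transmission approaches at their respective optima.

Section II presents the model. Sections III and IV treat digital and analog transmission. Section V evaluates the results, and Section VI concludes. The appendices contain the proofs.

## II. System Model and Preliminaries

There are $N\ge2$ devices on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. The neighbors of device $k$ form the set $\mathcal N_k$. For $A\subset\mathcal V$, let $\partial A$ be the set of devices outside $A$ that have a neighbor in $A$. For a vector $c$ indexed by devices, write $c(A)=\sum_{k\in A}c_k$. Logarithms are to base two, and matrix norms are operator norms.

### A. Local training model

Device $k$ holds a loss $F_k:\mathbb R^m\to\mathbb R$. The goal is to minimize $F=\frac1N\sum_kF_k$, whose minimizer is $\mathbf w^*$. Local computation is unrestricted.

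*Assumption 1: Each $F_k$ is twice differentiable, $\mu\mathbf I\preceq\nabla^2F_k\preceq L_1\mathbf I$, the Hessian is $L_2$-Lipschitz, and $\|\nabla F_k(0)\|\le L_0$. The positive constants $\mu\le L_1$, $L_0$ and $L_2$ are known.*

### B. Communication model

A *protocol* runs for $n$ slots. In each slot, a device chooses its channel input as an arbitrary function of its data, a shared random seed $\omega$, and everything it received in earlier slots. This includes any number of local updates, any mixing matrix, and any form of quantization, retransmission or coding. A power limit bounds the expected energy per slot, averaged over the $n$ slots, for every value of the data. The channels are specified in Sections III and IV.

### C. Preliminaries

*Definition 1 (Convergence exponent):* $E^*$ is the supremum of all $E$ for which there are $n$-slot protocols such that every device $j$ outputs $\hat{\mathbf w}_j$ with $F(\hat{\mathbf w}_j)-F(\mathbf w^*)\le2^{-nE}$. The failure probability must tend to zero as $n\to\infty$, uniformly over losses satisfying Assumption 1.

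*Definition 2 (Aggregation capacity):* Let each device hold an integer in $[0,2^b)$, where $b=\lceil nR\rceil$. The capacity $C$ is the supremum of all $R$ for which there are $n$-slot protocols such that every device outputs the sum. The failure probability must tend to zero uniformly over the inputs.

Several integers can be packed into one by inserting $\lceil\log N\rceil$ guard bits between them. Conversely, an integer can be cut into digits, and digits below $q/N$ can be added in a prime field $\mathbb F_q$ without wrap-around. We use these conversions freely.

*Theorem 1: On each network considered below, $E^*=2C/m$.*

*Proof:* See Appendix A. ∎

The proof combines quantized Newton steps, as in [15], with modular quantization, as in [16]. The theorem concerns high accuracy at fixed dimension $m$. In this regime the performance analysis of DFL reduces to finding $C$.

## III. Performance Analysis on Digital Transmission

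### A. Digital transmission mechanism

As in [6], every device has its own sub-band, on which all its neighbors listen. The sub-band of device $k$ is a memoryless broadcast channel with input $X_k$, independent of the other sub-bands. It may have a random state, such as a loss pattern or fading gains. The state is independent of the input and becomes known to all devices at the end of the slot.

Let $Y_{k,A}$ consist of this state and the outputs at the devices in $A\cap\mathcal N_k$, and put $Y_k=Y_{k,\mathcal V}$. Let $c_k>0$ be the capacity for sending a common message from $k$ to all its neighbors. Let $\bar c_k=\sup I(X_k;Y_k)<\infty$, where the supremum is over admissible input laws. For *reliable broadcast*, all neighbors receive the input without error, and $c_k=\bar c_k$.

### B. Performance analysis

Define

$$
\Gamma(c)=\max_{\pi}\ \min_{\emptyset\ne A\subsetneq\mathcal V}\ \frac{c(\partial A)}{|\partial A|+1-\pi(A\cup\partial A)},\tag{1}
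$$

where $\pi$ ranges over probability vectors on $\mathcal V$.

*Theorem 2: On every graph, $\Gamma(c)\le C\le\Gamma(\bar c)$. In particular, reliable broadcast has capacity*

$$
C=\Gamma(c).
$$

*Proof:* See Appendix B. ∎

*Remark 1:* The proof applies unchanged to strongly connected directed graphs, with $\partial A$ the set of outside devices that some member of $A$ hears.

In the optimal scheme, device $k$ completes a fraction $\pi_k$ of the sums. At aggregation rate $R$, it spends rate $R(1-\pi_k)$ on partial sums and uses the remainder to relay finished sums by network coding. The converse shows that these two uses of a sub-band cannot be merged. The cut-set bound $\min_Ac(\partial A)$ ignores this conflict and equals $1$ on every graph with unit rates.

*Corollary 1: If $\mathcal G$ has vertex connectivity $\kappa$, then*

$$
\Gamma(\mathbf 1)\ge\frac{\kappa}{\kappa+1}\cdot\frac{N}{N-1},
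$$

*with equality if $\mathcal G$ is $\kappa$-regular.*

*Proof:* Take $\pi$ uniform. If $A\cup\partial A=\mathcal V$, the ratio in (1) is $1$, which suffices because $\kappa\le N-1$. Otherwise $s=|\partial A|\ge\kappa$, and the ratio is at least $s/((s+1)(1-1/N))$. If $\mathcal G$ is $\kappa$-regular, then for every $\pi$ some $j$ has $\pi(\{j\}\cup\mathcal N_j)\le(\kappa+1)/N$. Taking $A=\{j\}$ gives equality. ∎

### C. Allocation of communication resources

Put $\lambda_k=R\pi_k$. The condition $R\le\Gamma(c)$ says that some $\lambda\ge0$ satisfies

$$
\lambda(\mathcal V)=R,\qquad c(\partial A)+\lambda(A\cup\partial A)\ge(|\partial A|+1)R\quad(\emptyset\ne A\subsetneq\mathcal V).\tag{2}
$$

These constraints are linear in $(R,\lambda,c)$. Under any linear budget on the rates $c_k$, the optimal allocation for reliable broadcast is therefore a linear program.

### D. Impact of packet errors

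Suppose that each device sends one packet per slot, and each neighbor receives it independently with probability $p\in(0,1]$. We measure rates in packets per slot. Then $c_k=p$ and $\bar c_k=1-(1-p)^{|\mathcal N_k|}$, so the two sides of Theorem 2 can differ. On the chain, the gap can be closed.

*Theorem 3: On a chain of $N\ge4$ devices,*

$$
C=\frac{2p(2-p)}{5-2p}.
$$

*Proof:* See Appendix C. ∎

For $p<1$, this exceeds the rate $2p/3$ obtained by first making each broadcast reliable. On every graph, Theorems 1 and 2 and Corollary 1 give $C>p/2$ and $E^*>0$. Hence optimal DFL has no minimum delivery probability for convergence.

## IV. Performance Analysis on Analog Transmission

### A. Analog transmission mechanism

We now let all devices share one band, so that their signals add over the air. Each device has $M$ antennas and can transmit while it receives. In slot $t$,

$$
Y_{j,t}=\sum_{k\in\mathcal N_j}\mathbf H_{jk}X_{k,t}+Z_{j,t}.\tag{3}
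$$

The noises are independent $\mathcal{CN}(0,\mathbf I_M)$, and each device has power limit $P$. The gains $\mathbf H_{jk}\in\mathbb C^{M\times M}$ are fixed, known and invertible for $k\in\mathcal N_j$. We collect them in a block matrix $\mathbf H$ whose other blocks are zero. Analog transmission on separate sub-bands is treated in Section IV-C.

### B. Performance analysis

Let $\nu$ be the size of a maximum matching of $\mathcal G$. Let $\nu^*$ be the fractional matching number, the largest total of nonnegative edge weights that sum to at most one at each vertex. Let $\rho$ be the largest size of two *disjoint* sets $A,B\subset\mathcal V$, with $|A|=|B|=\rho$, for which the submatrix $\mathbf H_{AB}$ is invertible. Fix such a pair. By Hall's theorem, $1\le\rho\le\nu\le\nu^*$.

*Theorem 4: For every graph and every $\mathbf H$, there is a constant $\gamma(\mathbf H)$ such that, for all $P\ge1$,*

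$$
C\ge\frac{M\nu^*}{2\nu^*-1}\log P-\gamma(\mathbf H),\tag{4}
$$

$$
C\le\frac{M\rho}{2\rho-1}\log\big(1+N\|\mathbf H\|^2P\big)+\frac1{2\rho-1}\log\frac{\|\mathbf H\|^{2M\rho}}{|\det\mathbf H_{AB}|^2}.\tag{5}
$$

*Proof:* See Appendix D. ∎

The scheme behind (4) forwards only linearly filtered analog signals. Coding is applied to the initial inputs and the final outputs.

### C. Impact of fading channels

The next result applies with probability one when the gains are drawn once from a law with a density, such as Rayleigh fading.

*Corollary 2: Suppose that $\nu=\nu^*$, as holds for every bipartite graph and every graph with a perfect matching. For almost all gains, with or without the reciprocity constraint $\mathbf H_{kj}=\mathbf H_{jk}^{T}$,*

$$
C=\frac{M\nu}{2\nu-1}\log P+O(1)\qquad(P\to\infty).\tag{6}
$$

*On every other graph, for almost all gains, the coefficients of $\log P$ in (4) and (5) differ by a factor of at most $1+1/(6\nu-3)$.*

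*Proof:* Put one end of each edge of a maximum matching in $A$ and the other in $B$. Since $A$ and $B$ are disjoint, reciprocity does not constrain $\mathbf H_{AB}$. Its determinant is a polynomial in the gains, and it is nonzero when the matching edges carry identity blocks and all other blocks vanish. Hence $\rho=\nu$ almost everywhere. The claims now follow from Theorem 4 and the standard facts that $\nu^*=\nu$ on bipartite graphs, $\nu^*\le N/2$, and $\nu^*\le3\nu/2$ [17]. ∎

The cut-set bound has coefficient $M$ on every graph. By Corollary 2, generic networks with large matchings attain only about half of it. With a perfect matching, the coefficient is $MN/(2N-2)$ regardless of the other edges, the diameter or the spectral gap.

*Remark 2:* Let $M=1$. A complete graph with equal gains delivers the sum to everyone in one slot, so some genericity assumption is necessary. A reciprocal triangle does the same if each device scales its input by the gain of the opposite edge. Its coefficient is $1$, whereas (4) gives $3/4$. Thus (4) need not be tight when $\nu<\nu^*$.

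The analog model of [6] uses separate sub-bands, and is covered by Theorem 2.

*Corollary 3: Consider single-antenna devices on separate sub-bands, with Rayleigh fading that is independent across links and slots and has mean signal-to-noise ratio $s$. Put $c_s=\mathbb E\log(1+s|g|^2)$ with $g\sim\mathcal{CN}(0,1)$, and let $\Delta$ be the maximum degree. Then*

$$
c_s\Gamma(\mathbf 1)\le C\le(c_s+\log\Delta+1)\,\Gamma(\mathbf 1).
$$

*Proof:* We have $c_k\ge c_s$ and $\bar c_k\le\log(1+\Delta s)$. Since $\mathbb E\log|g|^2>-1$, convexity of $x\mapsto\log(1+s2^x)$ gives $c_s\ge\log(1+s)-1$. Finally, $\Gamma$ is monotone and homogeneous. ∎

### D. Performance comparison

On separate sub-bands, Corollary 3 shows that analog processing gains at most $\log\Delta+1$ bits per slot over digital coding. The large gain comes from sharing the band. For $M=1$, dividing the band into $N$ equal parts gives the coefficient $\Gamma(\mathbf 1)/N\le1/N$ per symbol of the full band. Sharing it gives more than $1/2$. On a $\kappa$-regular, $\kappa$-connected graph with a perfect matching and generic gains, the ratio of the two optimal convergence exponents tends to $N(\kappa+1)/(2\kappa)$ as $P\to\infty$.

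## V. Numerical Results

Table I evaluates the theorems on the topologies and sizes used in [6]. The entries are exact values of the formulas above. The cut-set bound equals $1$ for every entry.

**Table I.** Digital capacity at unit device rates, and analog coefficient of $\log P$ for $M=1$ and generic gains.

| | $N=4$ | $N=8$ | $N=12$ | even $N\to\infty$ |
|---|---|---|---|---|
| Digital, chain | 2/3 | 2/3 | 2/3 | 2/3 |
| Digital, ring | 8/9 | 16/21 | 8/11 | 2/3 |
| Digital, complete graph | 1 | 1 | 1 | 1 |
| Analog, all three topologies | 2/3 | 4/7 | 6/11 | 1/2 |

On the lossy chain, $p=0.6$, $0.8$ and $1$ give capacities of approximately $0.442$, $0.565$ and $0.667$ packets per slot.

## VI. Conclusions

We have studied the best performance of DFL over all protocols. With reliable digital broadcast, the capacity of every graph is given by (1). With analog transmission on a shared band, it is governed by the matching number. Three questions remain open: the exact analog coefficient when $\nu<\nu^*$, the exact capacity under independent packet losses on general graphs, and the capacity with half-duplex radios or unknown gains. The converse (5) still applies in the last two settings, but our scheme does not.

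## Appendix A: Proof of Theorem 1

We use the following averaging routine.

***Lemma 1:*** *Fix $0<R<C$ and a dimension $d$. Suppose that the devices hold vectors in $\mathbb R^d$ whose average has norm at most a known number $a$, and let $0<\eta\le a$. With probability $1-2^{-\Omega(\sqrt n)}$, all devices can obtain the same estimate of the average, with error at most $\eta$, in $\frac dR\log\frac a\eta+O(\sqrt n)$ slots. The implied constants do not depend on $a$, $\eta$ or the vectors.*

*Proof:* See Appendix E. ∎

*Upper bound.* Suppose that $E>0$ is attainable. Cut the integer of device $k$ into a vector $\mathbf d_k$ of $m$ digits with $\beta$ bits each. Set

$$
F_k(\mathbf w)=\tfrac\mu2\|\mathbf w-\xi\mathbf d_k\|^2,\qquad \xi=\frac{L_0\,2^{-\beta}}{\mu\sqrt m}.
$$

These losses satisfy Assumption 1. An estimate within distance less than $\xi/(2N)$ of $\mathbf w^*$ determines $\sum_k\mathbf d_k$. A gap of $2^{-nE}$ ensures this for $\beta=nE/2-O(1)$. Hence $C\ge mE/2$.

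*Lower bound.* Fix $0<R<C$. Let $r\le s\le\mu/2$, and suppose that

$$
\|\mathbf w_0-\mathbf w^*\|\le s,\quad\|\mathbf Q-\nabla^2F(\mathbf w_0)\|\le s,\quad\|\mathbf w-\mathbf w^*\|\le r,\quad\|\mathbf g-\nabla F(\mathbf w)\|\le sr.
$$

We have $\nabla F(\mathbf w)=\bar{\mathbf Q}(\mathbf w-\mathbf w^*)$, where $\bar{\mathbf Q}$ is the mean Hessian on the segment from $\mathbf w^*$ to $\mathbf w$. Also $\|\bar{\mathbf Q}-\mathbf Q\|\le(2L_2+1)s$ and $\|\mathbf Q^{-1}\|\le2/\mu$. Therefore

$$
\|\mathbf w-\mathbf Q^{-1}\mathbf g-\mathbf w^*\|\le\alpha sr,\qquad\alpha=4(L_2+1)/\mu.\tag{7}
$$

The devices maintain a common iterate with a deterministic error bound $r$. They obtain gradients and Hessians from Lemma 1, using $\|\nabla F(\mathbf w)\|\le L_1r$ and $\|\nabla^2F\|\le L_1$. Fix an integer $J$, and let $\beta=\Theta(n)$ be chosen below.

1. Start from $0$ with $r=L_0/\mu$. A gradient step of size $1/L_1$, with gradient error at most $\mu r/2$, multiplies $r$ by $1-\mu/(2L_1)$. A constant number of steps gives $r\le\min\{\mu/2,1/(2\alpha)\}$.
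2. Apply (7) with $\mathbf w_0=\mathbf w$ and $s=r$ until $r\le2^{-\beta}$. Each step squares $\alpha r$ and costs $O(\log(1/r)+\sqrt n)$ slots. There are $O(\log n)$ steps, with total cost $O(\beta)+o(n)$.
3. Set $s=2^{-\beta}$ and estimate the Hessian once, at cost $O(\beta)$. Apply (7) $J$ times with this Hessian. Each step costs $m\beta/R+o(n)$ slots.

The total is at most $(Jm/R+c_0)\beta+o(n)$ slots, with $c_0$ independent of $J$. Choose $\beta=\lfloor n/(Jm/R+c_0+1)\rfloor$. All $O(\log n)$ calls succeed with probability tending to one, and the final gap is $O(2^{-2J\beta})$. Letting $J\to\infty$ and $R\to C$ gives $E^*\ge2C/m$. ∎

## Appendix B: Proof of Theorem 2

All our capacity converses use the following setting. The inputs $W_k$ are independent and uniform on $\mathbb Z_{2^b}$. Put $S_B=\sum_{k\in B}W_k$ modulo $2^b$ and $S=S_{\mathcal V}$. If a protocol has error probability $\epsilon$, Fano's inequality bounds the entropy of $S$ given the final view of any device by $\delta=1+\epsilon b$.

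A *transcript* starts from a variable $\Pi_1$ independent of the inputs and grows by $\Pi_{u+1}=(\Pi_u,O_u)$. Each announcement $O_u$ has a fixed speaker $k(u)$ and is generated from $(W_{k(u)},\Pi_u)$ and fresh noise. Let $\Pi$ be the final transcript. For $k\in B$, define

$$
\Lambda_k(B)=\sum_{u:\,k(u)=k}I(S_B;O_u\mid\Pi_u).
$$

***Lemma 2:*** *Suppose that $H(S\mid W_j,\Pi)\le\delta$ for all $j$. Then:*

*(a) Given $\Pi_u$, the pair $(W_{k(u)},O_u)$ and the other inputs are mutually independent.*

*(b) If $k\in B\subset B'$, then $\Lambda_k(B')\le\Lambda_k(B)$.*

*(c) For every nonempty $B$, $\;b-2\delta\le\sum_{k\in B}\Lambda_k(B)\le b$.*

*Proof:* See Appendix F. ∎

Part (a) is the rectangle property of communication protocols [18]. Part (b) is the data processing argument familiar from the entropy of sums [19].

***Lemma 3:*** *In the model of Section III, let the constants $\beta_k(A)\ge0$ satisfy $I(U;Y_{k,A})\le\beta_k(A)I(U;Y_k)$ for every Markov chain $U\to X_k\to Y_k$. If $0<R<C$, there are numbers $\lambda_k(B)\ge0$, for $k\in B$, which are nonincreasing in $B$ and satisfy $\sum_{k\in B}\lambda_k(B)=R$ and*

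$$
R\le\sum_{k\in\partial A}\beta_k(A)\big(\bar c_k-R+\lambda_k(\mathcal V\setminus A)\big)\qquad(\emptyset\ne A\subsetneq\mathcal V).\tag{8}
$$

*Proof:* See Appendix G. ∎

*Converse.* Take $\beta_k(A)=1$ and $\pi_k=\lambda_k(\mathcal V)/R$. With $B=\mathcal V\setminus A$, monotonicity gives

$$
\sum_{k\in\partial A}\lambda_k(B)=R-\sum_{k\in B\setminus\partial A}\lambda_k(B)\le R-R\pi(B\setminus\partial A)=R\pi(A\cup\partial A).
$$

Substituting in (8) yields $R\big(|\partial A|+1-\pi(A\cup\partial A)\big)\le\bar c(\partial A)$ for all $A$. Thus $R\le\Gamma(\bar c)$.

*Achievability.* Let $\pi$ attain $\Gamma=\Gamma(c)$. For large $\tau$, set

$$
r_k=\lfloor\tau\Gamma\pi_k\rfloor,\qquad z_k=\big\lceil\tau\big(c_k-\Gamma(1-\pi_k)\big)\big\rceil,\qquad r=\textstyle\sum_kr_k.
$$

By (1),

$$
z(\partial A)\ge r(\mathcal V\setminus A)\qquad(\emptyset\ne A\subsetneq\mathcal V).\tag{9}
$$

Taking $A=\mathcal V\setminus\{k\}$ shows that $z_k\ge0$. We first describe an error-free protocol that adds $r$ symbols of a large prime field per round.

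Assign $r_k$ of these symbols to device $k$ and collect their sums along a spanning tree directed toward $k$. With pipelining, $T$ batches take at most $T+N$ rounds. Device $k$ sends $r-r_k$ symbols per round.

To distribute the sums, form an auxiliary network. It has $r_k$ unit arcs from a source to $k$, $z_k$ unit arcs from $k$ to a new node $k'$, and unlimited arcs from $k'$ to each device in $\mathcal N_k$. A cut whose sink side contains exactly the devices in $A$ has capacity at least $r(A)+z(\partial A)\ge r$, by (9). Each device is therefore reached by $r$ arc-disjoint paths.

Start these paths in each of $T$ consecutive rounds. In the acyclic time-expanded network with $T+N$ rounds, each device is then reached from all $rT$ sums by arc-disjoint paths. The multicast theorem [20] states that under this condition, over every sufficiently large field, one linear code delivers all the source symbols to all the sinks.

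Distribute each group of $T$ batches while collecting the next. Device $k$ sends at most $r-r_k+z_k\le\tau c_k+1$ symbols per round. As $T$ and the number of groups grow, the number of sums per round tends to $r\ge\tau\Gamma-N$.

Finally, run many copies of this finite protocol in parallel, and protect each round by common-message codes with rates approaching $c_k$. The error probability vanishes. Letting $\tau$ and the field size grow gives $C\ge\Gamma(c)$. ∎

## Appendix C: Proof of Theorem 3

Number the devices along the chain, and let $p_2=p(2-p)$ be the probability that at least one of two neighbors receives a packet.

*Converse.* For an interior device $k$ and a neighbor $j$, we have $\bar c_k=p_2$, $I(U;Y_k)=p_2I(U;X_k)$ and $I(U;Y_{k,\{j\}})=pI(U;X_k)$. Apply (8) to $A=\{1\}$ and $A=\{N\}$ with $\beta=p/p_2$, and add the results:

$$
2R\le\frac p{p_2}\Big(2p_2-2R+\lambda_2(\mathcal V\setminus\{1\})+\lambda_{N-1}(\mathcal V\setminus\{N\})\Big).
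$$

Both sets contain the two distinct devices $2$ and $N-1$. By monotonicity, the last two terms sum to at most $\lambda_2(\{2,N-1\})+\lambda_{N-1}(\{2,N-1\})=R$. Hence $R\le2p/(2+p/p_2)$, which is the stated value.

*Achievability.* Collect half of the sums at each end of the chain and send them back, with pipelining. Consider a round that handles $2\ell$ packets of input. An interior device has $\ell$ packets of partial sums for each neighbor. It also has $\ell$ packets of finished sums to forward in each direction. It XORs these into $\ell$ common packets, since each neighbor knows the finished sums that it supplied.

We deliver the packets by the feedback technique of [21]. First, repeat each partial-sum packet until some neighbor receives it. This takes $2\ell/p_2+o(\ell)$ slots with high probability. In each direction, $\ell(1-p/p_2)+o(\ell)$ packets reach only the wrong neighbor. XOR these in pairs, one from each direction. Each neighbor knows one member of each pair and needs the other.

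Send these XORs, any unpaired packets and the $\ell$ common packets to both neighbors with an erasure code. The round takes

$$
\frac{2\ell}{p_2}+\frac{\ell(2-p/p_2)}p+o(\ell)=\ell\Big(\frac2p+\frac1{p_2}\Big)+o(\ell)
$$

slots. The end devices need only $2\ell/p+o(\ell)$ slots. The rate therefore tends to $2p/(2+p/p_2)$. ∎

## Appendix D: Proof of Theorem 4

*Converse.* We bound the entropy received by $A$ from above and below. This count follows [14], where a factor of the same form arises in single-hop deterministic networks. Here we must also show that relays and feedback cannot cancel the new information leaving $B$.

Put $\sigma^2=\|\mathbf H\|^{-2}$. The vector of all receiver noises in slot $t$ can be written as $\mathbf HN_t+Z'_t$, where $N_t\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ and $Z'_t\sim\mathcal{CN}(0,\mathbf I-\sigma^2\mathbf H\mathbf H^\dagger)$ are independent. Then

$$
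Y_t=\mathbf H\tilde X_t+Z'_t,\qquad\tilde X_{k,t}=X_{k,t}+N_{k,t}.
$$

Let $\Pi_1=(\omega,Z'_1,\dots,Z'_n)$. In slot $t$, let each device $k$ announce $\tilde X_{k,t}$, with the members of $B$ speaking last. The transcript determines all received signals, so Lemma 2 applies.

Let $u_t$ index the first announcement by $B$ in slot $t$. The variable $\Pi_{u_t}$ determines $\omega$, the earlier outputs, and $Y_{A,t}-\mathbf H_{AB}\tilde X_{B,t}$. Therefore

$$
h(Y_A^n\mid W_A,\omega)\ge\sum_th(Y_{A,t}\mid\Pi_{u_t},W_A)=n\log|\det\mathbf H_{AB}|^2+\sum_{u:\,k(u)\in B}h(O_u\mid\Pi_u,W_A).
$$

Since $A$ and $B$ are disjoint, Lemma 2(a) removes $W_A$ from the last conditioning. The channel input is a function of $(W_{k(u)},\Pi_u)$, so

$$
h(O_u\mid\Pi_u)=I(W_{k(u)};O_u\mid\Pi_u)+M\log(\pi e\sigma^2).
$$

Applying Lemma 2(c) to each singleton in $B$ gives

$$
h(Y_A^n\mid W_A,\omega)\ge\rho(b-2\delta)+n\log|\det\mathbf H_{AB}|^2+nM\rho\log(\pi e\sigma^2).\tag{10}
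$$

For the other direction, $S$ is independent of $(W_j,\omega)$, so $I(S;Y_j^n\mid W_j,\omega)\ge b-\delta$. The power limit and the Gaussian maximum entropy bound give

$$
h(Y_j^n\mid S,W_j,\omega)\le nM\log\big(\pi e(1+N\|\mathbf H\|^2P)\big)-(b-\delta).
$$

All members of $A$ decode the same $S$, and thus

$$
\begin{aligned}
h(Y_A^n\mid W_A,\omega)&\le H(S)+\sum_{j\in A}h(Y_j^n\mid S,W_j,\omega)\\
&\le b-\rho(b-\delta)+nM\rho\log\big(\pi e(1+N\|\mathbf H\|^2P)\big).
\end{aligned}\tag{11}
$$

Combining (10) and (11),

$$
(2\rho-1)b\le3\rho\delta+nM\rho\log\big(1+N\|\mathbf H\|^2P\big)+n\log\frac{\|\mathbf H\|^{2M\rho}}{|\det\mathbf H_{AB}|^2}.
$$

Since $\delta=o(n)$, this proves (5).

*Achievability.* Group the slots into frames. Write a sequence indexed by frames as a power series in the delay $z$. Let $\mathcal R$ be the ring of complex power series with absolutely summable coefficients, that is, of stable causal filters. It is an integral domain. Below, *noise* means an $\mathcal R$-linear function of the receiver noises.

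***Lemma 4:*** *The number $K=2\nu^*$ is an integer. There are a nonzero $\theta\in\mathcal R$ and a causal linear scheme with $2K-2$ slots per frame, both independent of $P$, with the following properties. If each device $k$ holds $\mathbb C^M$-valued streams $x_{k,1},\dots,x_{k,K}$, then every device obtains*

$$
\theta\sum_kx_{k,i}+\text{noise},\qquad i=1,\dots,K.
$$

*All transmitted signals are $\mathcal R$-linear in the streams and the receiver noises.*

*Proof:* See Appendix H. ∎

Rescale the outputs so that $\theta=z^{t_0}(1+\sum_{l\ge1}\theta_lz^l)$. Let $q$ be prime, and let the data streams $w_{k,i}$ have real and imaginary parts in $\{0,\dots,q-1\}$. Each device applies Tomlinson precoding [22]:

$$
x_{k,i}[t]=\Big(w_{k,i}[t]-\sum_{l=1}^t\theta_l\,x_{k,i}[t-l]\Big)\bmod q,
$$

where each real coordinate is reduced to $[0,q)$. By stability, the transmit power is at most $c_1q^2$, with $c_1$ independent of $P$. For large $P$, choose $q$ between $\frac12\sqrt{P/c_1}$ and $\sqrt{P/c_1}$.

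After a delay of $t_0$ frames, each device has $\sum_kw_{k,i}[t]$ plus noise, modulo $q$. The noise is Gaussian and independent of the data, and its variance is bounded uniformly in $t$ and $P$. Rounding each real coordinate thus gives an additive noise channel over $\mathbb F_q$ whose noise entropy is at most a constant $h_0$.

Run the scheme for $T+t_0$ frames, and repeat this block independently many times. Across repetitions, each of the $2MKT$ real coordinates gives a memoryless additive channel to each device. On finitely many such channels, a random linear code of any rate below $\log q-h_0$ has vanishing error probability on all of them, for every codeword [23]. As in [11], all devices use the same code, so the sum of their codewords encodes the sum of their messages.

Restricting the message digits to values below $q/N$ leaves $\log q-O(1)$ bits per real coordinate. Letting $T\to\infty$,

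$$
C\ge\frac{2MK}{2K-2}\big(\log q-O(1)\big)=\frac{M\nu^*}{2\nu^*-1}\log P-O(1).
$$

Enlarging $\gamma(\mathbf H)$ covers bounded $P$. This proves (4). ∎

## Appendix E: Proof of Lemma 1

We first make the error probability at rate $R$ exponentially small. Take $R<R'<C$ and an $n_0$-slot protocol of rate $R'$ with error at most $\epsilon$. Let $q$ be a prime in $[2^{n_0R'-1},2^{n_0R'}]$. By the Gilbert–Varshamov bound, for large $\ell$ there is a linear code over $\mathbb F_q$ with length $\ell$, distance above $4\epsilon\ell$, and dimension at least $(1-5\epsilon-1/\log q)\ell$.

Each device encodes digits below $q/N$, and the protocol is run independently on the $\ell$ positions. Modulo $q$, the outputs agree with the codeword of the digit sums except in failed runs. By Hoeffding's inequality, at most $2\epsilon\ell$ runs fail with probability at least $1-e^{-2\epsilon^2\ell}$, and then every device decodes. For small $\epsilon$ and large $n_0$, the resulting rate exceeds $R$.

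Now each device rounds its coordinates to integer multiples of $\eta/\sqrt d$. This changes the average by at most $\eta$. In each coordinate, the sum of the integers has absolute value at most $N(a\sqrt d/\eta+1)$. It is therefore determined by its residue modulo $2^\beta$, for some $\beta=\log(a/\eta)+O(1)$. The devices pack their $d$ residues with guard bits, pad by $\lceil\sqrt n\rceil$ bits, and add them as above. ∎

## Appendix F: Proof of Lemma 2

(a) The inputs are independent given $\Pi_1$. If they are independent given $\Pi_u$, the claim at step $u$ follows from the way $O_u$ is generated. Conditioning on $O_u$ then changes only the law of $W_{k(u)}$, so they are independent given $\Pi_{u+1}$.

(b) Let $k(u)\in B$. Given $\Pi_u$, the sum $S_{B'}$ is obtained from $S_B$ by adding $S_{B'\setminus B}$, which is independent of $(S_B,O_u)$. Data processing gives $I(S_{B'};O_u\mid\Pi_u)\le I(S_B;O_u\mid\Pi_u)$.

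(c) By (a), speakers outside $B$ have $I(S_B;O_u\mid\Pi_u)=0$. The chain rule gives $\sum_{k\in B}\Lambda_k(B)=b-H(S_B\mid\Pi)$. If $B\ne\mathcal V$, conditional independence gives

$$
H(S_B\mid\Pi)=H(S_B\mid\Pi,W_{\mathcal V\setminus B})=H(S\mid\Pi,W_{\mathcal V\setminus B})\le\delta.
$$

Splitting $\mathcal V$ into two nonempty sets then gives $H(S\mid\Pi)\le2\delta$. ∎

## Appendix G: Proof of Lemma 3

Order the uses of the sub-bands by slot and then by device. Let $\Pi_1=\omega$. For use $u$, let $X_u$ be the input, let $O_u$ consist of the state and all outputs, and let $O_{u,A}$ be the part seen by $A$. Lemma 2 applies.

Fix $A$, and put $B=\mathcal V\setminus A$ and $V_u=(W_A,\omega,O_{1,A},\dots,O_{u-1,A})$. The sum $S_B$ is independent of $V_1$ and has entropy at most $\delta$ given the final view of $A$. Hence

$$
b-\delta\le\sum_uI(S_B;O_{u,A}\mid V_u).\tag{12}
$$

If $k(u)\in A$, then $X_u$ is a function of $V_u$, and the term vanishes. If $k(u)\in B\setminus\partial A$, then $O_{u,A}$ is only the state, and the term vanishes again. For $k=k(u)\in\partial A$,

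$$
\begin{aligned}
I(S_B;O_{u,A}\mid V_u)&\le I(S_B,\Pi_u,W_A;O_{u,A})\\
&=I(S_B,\Pi_u;O_{u,A})\le\beta_k(A)\,I(S_B,\Pi_u;O_u),
\end{aligned}
$$

where the equality uses Lemma 2(a). Since $I(W_k,\Pi_u;O_u)\le I(X_u;O_u)$, the chain rule gives

$$
I(S_B,\Pi_u;O_u)\le I(X_u;O_u)-I(W_k;O_u\mid\Pi_u)+I(S_B;O_u\mid\Pi_u).
$$

By concavity in the input law, the terms $I(X_u;O_u)$ of device $k$ sum to at most $n\bar c_k$. Thus (12) gives

$$
b-\delta\le\sum_{k\in\partial A}\beta_k(A)\big(n\bar c_k-\Lambda_k(\{k\})+\Lambda_k(B)\big).
$$

Take protocols with $b=\lceil nR\rceil$ and $\delta=o(n)$. Along a subsequence, the finitely many bounded ratios $\Lambda_k(B)/n$ converge to limits $\lambda_k(B)$. Lemma 2(b) and (c) give the stated properties, including $\lambda_k(\{k\})=R$. The last inequality becomes (8). ∎

## Appendix H: Proof of Lemma 4

Each stream is summed at one device and then distributed from it, as in reduce-scatter followed by all-gather [24]. We call these two kinds of traffic *up* and *down*. They are dual to each other, as in [12]. A vertex cover determines where they may overlap.

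*Step 1: Owners and slots.* The minimum fractional vertex cover has value $\nu^*$ and is attained at a half-integral point [17]. So there are $y_k\in\{0,1,2\}$ with

$$
y_j+y_k\ge2\quad(\{j,k\}\in\mathcal E),\qquad\sum_ky_k=K\ge2.\tag{13}
$$

Partition the $K$ stream indices into sets $I_k$ with $|I_k|=y_k$, and write $o(i)=k$ for $i\in I_k$. A frame consists of a set $\mathcal U$ of $K-2$ slots, a set $\mathcal D$ of $K-2$ slots, and two mixed slots $\mathcal M=\{s_1,s_2\}$. Define

$$
\mathcal U_k=\mathcal U\cup\{s_l:l>y_k\},\qquad\mathcal D_j=\mathcal D\cup\{s_l:l\le2-y_j\}.
$$

Then $|\mathcal U_k|=K-y_k$ and $|\mathcal D_j|=K-y_j$. By (13),

$$
\mathcal D_j\cap\mathcal U_k=\emptyset\qquad(\{j,k\}\in\mathcal E).\tag{14}
$$

*Step 2: Relaying.* Device $k$ injects a stream $e_k^s$ in slot $s$. For $s\in\mathcal U\cup\mathcal D$, it also transmits $d_k$ times what it received in the same slot of the previous frame. Let $\mathbf D=\operatorname{diag}(d_k\mathbf I_M)$, with $\|\mathbf H\mathbf D\|<1$. The received streams are

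$$
Y^s=\mathbf G^se^s+\text{noise},\qquad
\mathbf G^s=\begin{cases}\mathbf G:=\sum_{l\ge0}z^l(\mathbf H\mathbf D)^l\mathbf H,&s\in\mathcal U\cup\mathcal D,\\ \mathbf H,&s\in\mathcal M.\end{cases}
$$

All entries of $\mathbf G$ lie in $\mathcal R$.

If $j$ and $k$ are at distance $l+1$, the block $\mathbf G_{jk}$ has no term below $z^l$. The determinant of its $z^l$ coefficient is a polynomial in $d$. This polynomial is nonzero: when $d$ is the indicator of the interior of one shortest path, the coefficient is a product of invertible gains. We can therefore choose a small $d$ with $\det\mathbf G_{jk}\ne0$ for all $j\ne k$.

*Step 3: Coefficients.* For scalars $a_{si}$, define the square block matrices

$$
\Phi_j=\big[a_{si}\mathbf G^s_{j,o(i)}\big]_{s\in\mathcal D_j,\ i\notin I_j},\qquad
\Psi_k=\big[a_{si}\mathbf G^s_{o(i),k}\big]_{i\notin I_k,\ s\in\mathcal U_k}.
$$

An empty matrix has determinant one. We claim that none of these determinants vanishes identically in $a$.

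For $\Phi_j$, pick a neighbor of $j$. By (13), it owns at least $2-y_j$ streams, so the mixed slots of $\mathcal D_j$ can be paired with distinct streams of that neighbor. Pair the $K-2$ slots of $\mathcal D$ with the remaining streams outside $I_j$. Set $a_{si}=1$ on these pairs and $a_{si}=0$ elsewhere. The determinant is then, up to sign, a product of nonzero elements of $\mathcal R$. The same argument applies to $\Psi_k$, because $\mathcal U_k$ has $2-y_k$ mixed slots.

The coefficients of these determinants are polynomials in $a$. Hence one choice of $a$ makes both

$$
\phi=\prod_j\det\Phi_j\qquad\text{and}\qquad\psi=\prod_k\det\Psi_k
$$

nonzero. By the adjugate formula, $\phi\Phi_j^{-1}$ and $\psi\Psi_k^{-1}$ have entries in $\mathcal R$.

*Step 4: Signals.* Device $k$ forms the up signals

$$
(p_k^s)_{s\in\mathcal U_k}=\psi\Psi_k^{-1}(x_{k,i})_{i\notin I_k},
$$

and sets $p_k^s=0$ for other $s$. The owner of stream $i$ produces a down signal $v_i$, defined below. The injected streams are

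$$
e_k^s=p_k^s+\mathbf 1\{s\in\mathcal D\cup\mathcal M\}\sum_{i\in I_k}a_{si}v_i.
$$

No up signal is sent in $\mathcal D$, and only neighbors are heard in $\mathcal M$. By (14), the outputs of device $j$ in $\mathcal D_j$ contain no up signal. After it subtracts the contribution of its own down signals, they equal $\Phi_j(v_i)_{i\notin I_j}$ plus noise. Applying $\phi\Phi_j^{-1}$, every device obtains

$$
\phi v_i+\text{noise}\qquad(i=1,\dots,K).\tag{15}
$$

This holds whatever the signals $v_i$ are.

Next, the owner $j=o(i)$ forms $\sum_{s\in\mathcal U\cup\mathcal M}a_{si}Y_j^s$. By the definition of $\Psi_k$, the up signals of each device $k\ne j$ contribute exactly $\psi x_{k,i}$. The remaining terms are the known echo of its own up signals, a fixed linear combination of down signals, and noise. The owner multiplies by $\phi$, subtracts the echo, cancels the down signals using (15), and adds $\phi\psi x_{j,i}$. It defines $v_i$ as the result delayed by one frame.

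The delay makes this definition causal. The down signals cancel exactly, so

$$
v_i=z\phi\psi\sum_kx_{k,i}+\text{noise}.
$$

Consequently every transmitted signal is $\mathcal R$-linear in the input streams and the receiver noises. Substituting in (15) proves the lemma with $\theta=z\phi^2\psi$. ∎
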